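# Exact Asymptotics of the Smallest Wasserstein Radius for Two-stage Linear Programs with Objective or Constraint Uncertainty in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how small a 1-Wasserstein ball can be while its worst-case cost still bounds the true cost of every two-stage linear program with finite recourse cost and with uncertainty only in the objective, or only in the constraints. We treat the critical dimension: the random vector lies in $\mathbb R^4$, and the ball has no support restriction. Suppose that the $N$ samples are i.i.d. with a finite moment of order greater than two, and let $\rho$ be the density of the absolutely continuous part of their law. For the Euclidean transport cost, the smallest radius is, in both cases,

$$\Big[(72\pi^2)^{-1/4}\Big(\int\rho^{2/3}\Big)^{3/4}+o_P(1)\Big]\sqrt{\frac{\log N}{N}}.$$

We also give the constant for every other norm. When the constant is positive, we construct polynomial-size programs, fixed before sampling, for which any fixed fraction of this radius fails with probability tending to one.

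**Note to Practitioners**—A robust optimal value is often reported as a bound on future cost. With four uncertain parameters, the standard argument supports this only for a radius of order $N^{-1/4}$. If the parameters affect only the second-stage prices, or only the yields and demands, a much smaller radius suffices. The formula is asymptotic and protects all such programs at once. Lower-order terms matter at moderate $N$, and one fixed program may need less.

## I. Introduction

Distributionally robust (DR) two-stage programs minimize the largest expected cost over a ball around the empirical distribution. The radius decides whether the optimal value can be trusted. The classical choice makes the ball contain the true distribution with high probability [2], [3], which takes order $N^{-1/m}$ in dimension $m\ge3$.

Wang, You, Song and Zhang [1] use this radius in their Theorem 5. However, they place the uncertainty either in the objective or in the constraints. The recourse cost is then concave or convex in the random vector, so the ball need not contain the true distribution. Entropy bounds for convex functions [5] give a sufficient radius of order $N^{-1/2}$ for $m\le3$ and $N^{-2/m}$ for $m\ge5$. For $m=4$, the dimension of the crude oil experiment in [1], they leave a gap between $N^{-1/2}$ and $N^{-1/2}\log N$.

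This work closes the gap and finds the leading constant. For i.i.d. samples in $\mathbb R^4$ with a moment of order greater than two, the contributions are as follows.

- For both types of uncertainty, the smallest radius valid for all programs is $(\kappa+o_P(1))\sqrt{\log N/N}$, with $\kappa$ in closed form (Theorem 3).
- The constant comes from two explicit matrix-valued martingales that give matching upper and lower bounds (Theorems 1 and 2).
- When $\kappa>0$, programs of polynomial size that do not depend on the samples attain the threshold (Theorem 4).

Section II formulates the problem. Section III reduces it to a Gaussian problem, which Section IV solves. Section V derives the smallest radius, Section VI constructs the programs, and Section VII concludes.

**Notation:** $|\cdot|$ denotes the Euclidean or Frobenius norm, or the volume of a set. We write $\mu f=\int f\,d\mu$, $T_\#\mu$ for an image measure, $u^*$ for the Legendre transform, and $r_N=\sqrt{\log N/N}$. The measure $d\theta$ is the uniform probability on the unit sphere of $\mathbb R^4$, and $H^j$ is the $L^2$ Sobolev space. Constants $C$ may change between lines and never depend on the sample size.

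## II. Problem Formulation

### A. The Two-stage Program

Following [1], we minimize $c^Tx+\mathbb E_F[Q(x,\xi)]$ over a compact set $\mathcal X$, where

$$Q(x,\xi)=\min\{z(\xi)^Ty:\ A(\xi)x+By\ge b(\xi),\ y\ge0\}$$

and $z,A,b$ are affine in $\xi\in\mathbb R^4$. All other dimensions are arbitrary, and sign-free recourse variables are written as differences. A program has *objective type* if $A,b$ are constant, and *constraint type* if $z$ is constant.

**Assumption 1.** $Q$ is finite on $\mathcal X\times\mathbb R^4$.

**Assumption 2.** The samples are i.i.d. from $F$, and $\int|\xi|^q\,dF<\infty$ for some $q>2$.

Under Assumption 1, $Q(x,\cdot)$ is piecewise affine. It is concave for the objective type and convex for the constraint type.

### B. The Smallest Certifying Radius

Fix a transport norm $\|\cdot\|$ with dual unit ball $\mathbb B$. Let $F_N$ be the empirical distribution. Let $\beta_\epsilon(x)$ be the supremum of $F'Q(x,\cdot)$ over all distributions $F'$ on $\mathbb R^4$ within 1-Wasserstein distance $\epsilon$ of $F_N$.

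**Definition 1.** A radius $\epsilon>0$ *certifies* a type if $\beta_\epsilon(x)\ge FQ(x,\cdot)$ for every program of that type satisfying Assumption 1 and every $x\in\mathcal X$.

Let $\mathcal C$ be the set of convex $f$ with $f(0)=0$ and all subgradients in $\mathbb B$. Let $\mathcal C_\Lambda$ be its subset with $\nabla^2f\preceq\Lambda I$, meaning that $\nabla f$ is $\Lambda$-Lipschitz. For nonempty $\mathcal A\subseteq\mathcal C$, put

$$D_N^\pm(\mathcal A)=\sup_{f\in\mathcal A}\pm(F_N-F)f,\qquad D_N^\pm=D_N^\pm(\mathcal C).$$

**Lemma 1.** A radius certifies the objective type if and only if $\epsilon\ge D_N^+$. It certifies the constraint type if and only if $\epsilon\ge D_N^-$.

*Proof.* Wasserstein duality [2] gives $\beta_\epsilon(x)=\inf_{\lambda\ge0}\{\lambda\epsilon+F_NQ_\lambda\}$, where $Q_\lambda(\xi)=\sup_v\{Q(x,\xi+v)-\lambda\|v\|\}$. Unless it is identically infinite, $Q_\lambda$ is $\lambda$-Lipschitz and inherits the concavity or convexity of $Q$. With the corresponding sign, $FQ\le FQ_\lambda\le F_NQ_\lambda+\lambda D_N^\pm$. This proves sufficiency.

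Conversely, suppose that $\pm(F_N-F)f>\epsilon$ for some $f\in\mathcal C$. By dominated convergence, the same holds for a maximum $\tilde f=\max_j\ell_j$ of finitely many supporting affine functions. The function $\tilde f=\min\{y:y\ge\ell_j(\xi)\ \forall j\}$ has constraint type. The function $-\tilde f$ is the minimum of $-\sum_jy_j\ell_j(\xi)$ over a simplex, so it has objective type. Necessity now follows from

$$\beta_\epsilon(x)\le F_NQ(x,\cdot)+\epsilon\operatorname{Lip}Q(x,\cdot).\tag{1}$$

∎

### C. Standard Tools

Besides symmetrization and the Hoeffding and Efron–Stein inequalities, we use the following results.

- **(T1) Bronshtein [5].** For $\delta\le1$, a subset of $\mathcal C$ that is $\delta$-separated in the uniform norm on a fixed cube has at most $\exp(C\delta^{-2})$ elements.
- **(T2) Sudakov–Fernique [15].** If finite centered Gaussian families satisfy $\mathbb E(G_f-G_{f'})^2\le\mathbb E(G'_f-G'_{f'})^2$ for all $f,f'$, then $\mathbb E\max G_f\le\mathbb E\max G'_f$. We also use $\operatorname{Var}\max G_f\le\max\operatorname{Var}G_f$.
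- **(T3) Brenier–McCann [16].** Let $\mu,\nu$ be compactly supported distributions, with $\mu$ absolutely continuous. Some convex $\psi$, with subgradients in the convex hull of $\operatorname{supp}\nu$, satisfies $(\nabla\psi)_\#\mu=\nu$. If $\nu$ also has a density, the densities and the Alexandrov Hessian satisfy $\mu=\nu(\nabla\psi)\det\nabla^2\psi$, $\mu$-a.e.
- **(T4) Monge–Ampère measure [17].** For finite convex $u$, the map $E\mapsto|\partial u(E)|$ is a measure. It does not decrease when a convex function is added to $u$, and it has density $\det\nabla^2u$ if $\nabla u$ is Lipschitz.
- **(T5) Diffusion approximation [18, Chs. 5, 11].** Consider $K$-step Markov chains with a fixed start. Suppose that step $j$ from state $M$ is centered Gaussian with covariance $K^{-1}(\Sigma(j/K,M)+o(1))$, uniformly. If $\Sigma$ is smooth and bounded with its derivatives, the chains converge in law to the driftless diffusion with covariance $\Sigma$.

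### D. Comparisons with the State of the Art

- **Choice of radius:** Gao [4] obtains radii of order $N^{-1/2}$, up to factors that depend on the complexity of the loss family. Here one radius must serve all programs of a type.
- **Known rates:** $D_N^\pm$ are weak transport costs [6]. Their rate $N^{-2/m}$ is studied up to logarithms in [7]. In dimension four, the entropy integral gives $N^{-1/2}\log N$, as in [8]. We know of no published sharp order or constant in this dimension.
- **Borrowed ideas:** The problem resembles planar matching [9], whose constant is studied in [10], [11]. Revealing Fourier modes on a logarithmic scale to obtain a martingale control problem is the method of Armegioiu, Goldman, Grotto and Trevisan [10]. Here the constraint is one-sided and the Hessians may be singular measures. Lemma 2, which removes this obstacle, is a real-variable analogue of a comparison in Kähler geometry [12]. Lemma 4 nests the soft maximum used in [13]. The last step of Theorem 2 plays the role of the truncation in [14].
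- **Worst-case cost:** Our statements concern $\beta_\epsilon$ itself. The conic program in [1, Theorem 1] shares one recourse vector among all samples and can exceed $\beta_\epsilon$. For $Q=-|\xi_1|$, samples $\pm(1,0,0,0)$ and Euclidean radius $\epsilon<1$, it gives $0$, whereas $\beta_\epsilon=\epsilon-1$.

## III. Reduction to a Gaussian Problem

Let $\Omega$ be an open cube of side $L$ centered at the origin, also viewed as a torus. Let $W$ be white noise on $\Omega$. For $k\in(2\pi/L)\mathbb Z^4$, put $e_k(\xi)=\exp(\sqrt{-1}\,k^T\xi)$ and $\gamma_k=L^{-4}W(e_{-k})$. Define

$$W_n=\sum_{1\le|k|<n}\gamma_ke_k,\qquad s^2=L^{-4}\sum_{1\le|k|<n}|k|^{-4}\sim\frac{\log n}{8\pi^2},$$

and write $W_n(g)=\int gW_n$. For a family of at most $\exp(Cn^4)$ periodic functions bounded in $H^2$,

$$\mathbb E\max_g|W(g)-W_n(g)|=O(1).\tag{2}$$

Indeed, there are finitely many modes with $|k|<1$, and the part of $g$ with $|k|\ge n$ has $L^2$ norm $O(n^{-2})$.

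Throughout, $\sigma$ denotes a nonnegative function in $C_c^\infty(\Omega)$.

### A. A Legendre Comparison

**Lemma 2.** Let $u,v$ be finite and strongly convex. If $\mu\le(\nabla u^*)_\#(\sigma^2dp)$ and $\mu\le(\nabla v^*)_\#(\sigma^2dp)$, then

$$\int(u-v)^2d\mu\le\int(u^*-v^*)^2\sigma^2dp.$$

*Proof.* At $\xi=\nabla u^*(p)$ we have $u^*(p)=p^T\xi-u(\xi)$ and $v^*(p)\ge p^T\xi-v(\xi)$. Thus $u(\xi)-v(\xi)\le v^*(p)-u^*(p)$, which gives $\int(u-v)_+^2d\mu\le\int(v^*-u^*)_+^2\sigma^2dp$. Exchange $u$ and $v$ and add. ∎

The lemma can be applied to any compactly supported distribution $\mu$. By (T3), let $\nabla\psi$ carry Lebesgue measure on $[-\frac12,\frac12]^4$ to $\mu$. Let $\varphi(\xi)$ be the supremum of $p^T\xi-\psi(p)$ over that cube, normalized by $\varphi(0)=0$. Then $\varphi$ is 1-Lipschitz and $|\partial\varphi(E)|\ge\mu(E)$.

For $f\in\mathcal C$, put $g_f=(\frac12|\cdot|^2+f+\varphi)^*$. This function satisfies

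$$0\preceq\nabla^2g_f\preceq I,\qquad|g_f(0)|+|\nabla g_f(p)-p|\le C.$$

By (T4), $|(\nabla g_f)^{-1}(E)|\ge\mu(E)$. Hence

$$\|f-f'\|_{L^2(\mu)}\le\|\sigma g_f-\sigma g_{f'}\|_{L^2}\tag{3}$$

whenever $\sigma=1$ on the preimages of $\operatorname{supp}\mu$ under $\nabla g_f$ and $\nabla g_{f'}$.

### B. Stability in the True Distribution

Put $d_q(F,F')=\int(1+|\xi|)^q\,d|F-F'|$.

**Lemma 3.** For $N\ge2$, replacing $F$ by $F'$ changes $\mathbb ED_N^\pm(\mathcal A)$ by at most $Cr_Nd_q(F,F')^{1/2}$. Here $C$ depends only on $q$ and the norm.

*Proof.* We first show that, for any points $\xi_1,\dots,\xi_l$ in the Euclidean unit ball and independent standard Gaussians $z_i$,

$$\mathbb E\sup_{f\in\mathcal C}\sum_{i\le l}z_if(\xi_i)\le C\sqrt{l\log(l+1)}.\tag{4}$$

Apply (3) to their empirical measure $\mu$. The cube and $\sigma$ can be chosen independently of the points, and $\|\sigma g_f\|_{H^2}\le C$. Let $\Pi$ project onto the frequencies $|k|<l^{1/4}$. Then $\|(I-\Pi)\sigma g_f\|_{L^2}\le\delta:=Cl^{-1/2}$.

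Choose a maximal $4\delta$-separated subset of $\mathcal C$ in $L^2(\mu)$. For two of its elements, (3) gives

$$\tfrac34\|f-f'\|_{L^2(\mu)}^2\le\|\Pi(\sigma g_f-\sigma g_{f'})\|_{L^2}^2.$$

By (T2) and Cauchy–Schwarz, the expected maximum over this subset is at most

$$C\sqrt l\,\Big(\sum_{|k|<l^{1/4}}(1+|k|)^{-4}\Big)^{1/2}\le C\sqrt{l\log(l+1)}.$$

Passing to all of $\mathcal C$ adds at most $4\delta l$. This proves (4).

Now couple each pair of samples from $F$ and $F'$ maximally. Only unequal pairs contribute to the difference of the empirical processes, and each member of such a pair has a law dominated by $|F-F'|$.

Symmetrize with Gaussian multipliers. Since $0\in\mathcal C$, absolute values cost only a factor of two. Split the contributing points among $S_0=\{|\xi|\le1\}$ and the shells $S_j=\{2^{j-1}<|\xi|\le2^j\}$. The class $\mathcal C$ is invariant under $f\mapsto2^{-j}f(2^j\cdot)$. Thus (4) and Jensen's inequality bound the change by

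$$Cr_N\sum_j2^j\big(|F-F'|(S_j)\big)^{1/2}\le Cr_Nd_q(F,F')^{1/2}\sum_j2^{j(1-q/2)}.$$

The last sum is finite. ∎

### C. Gaussian Approximation

For large $N$, put $J=\lfloor\log_2(\sqrt N/\log^3N)\rfloor$ and $n=2^{J/2}$. Then

$$\frac{4s}{\sqrt3}\sim\frac{\sqrt{\log N}}{\pi\sqrt6}.\tag{5}$$

Choose nested sets $\mathcal N_0\subseteq\mathcal N_1\subseteq\cdots\subseteq\mathcal A$. Here $\mathcal N_0$ is a singleton, and for $j\ge1$ the set $\mathcal N_j$ is maximal $2^{-j}$-separated in the uniform norm on $\Omega$. By (T1), $\log\#\mathcal N_j\le C4^j$.

**Lemma 4.** Let $F$ be supported in $\Omega$, and let $G$ be the centered Gaussian process with $\mathbb EG(f)G(f')=F(ff')$. Then

$$\sqrt N\,\mathbb ED_N^\pm(\mathcal A)=\mathbb E\max_{f\in\mathcal N_J}G(f)+O(\log\log N).$$

*Proof.* Form a tree by linking each element of $\mathcal N_{j+1}$ to a nearest element of $\mathcal N_j$. By Hoeffding's inequality, the largest increment of $\sqrt N(F_N-F)$ along the links of one level has expectation $O(1)$. At level $\lceil\log_2\sqrt N\rceil$, the remaining error is deterministically $O(1)$. Replacing $\mathcal A$ by $\mathcal N_J$ therefore costs $O(\log\log N)$.

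For $z\in\mathbb R^{\mathcal N_J}$, set $\Psi_f(z)=z_f$ at the leaves. At a node $v$ of level $j<J$, set

$$\Psi_v=\lambda_j^{-1}\log\sum_{w\text{ child of }v}e^{\lambda_j\Psi_w},\qquad\lambda_j=J4^j.$$

The root function $\Psi$ satisfies $0\le\Psi(z)-\max_fz_f\le\sum_{j<J}C4^j/\lambda_j\le C$.

Differentiate in a direction $y$ with $|y_f-y_{f'}|\le3\|f-f'\|_\infty$. Averaging over children with weights proportional to $e^{\lambda_j\Psi_w}$, we obtain

$$\Psi_v'=\langle\Psi_w'\rangle,\qquad\Psi_v''=\langle\Psi_w''\rangle+\lambda_j\operatorname{Var}(\Psi_w'),$$

$$\Psi_v'''=\langle\Psi_w'''\rangle+3\lambda_j\operatorname{Cov}(\Psi_w',\Psi_w'')+\lambda_j^2\langle(\Psi_w'-\Psi_v')^3\rangle.$$

Each $\Psi_w'$ is an average of $y_f$ over descendants of $v$, so these values lie in an interval of length $C2^{-j}$. All second derivatives are therefore at most $CJ^2$, and $|\Psi'''|\le CJ^32^J$.

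Let $Y_i=(\pm(f(\xi_i)-Ff))_{f\in\mathcal N_J}$ and $a_l=\mathbb E\Psi(l^{-1/2}\sum_{i\le l}Y_i)$. Replace the $Y_i$, one at a time, by $(Y_i'+Y_i'')/\sqrt2$ with independent copies $Y_i',Y_i''$. Means and covariances agree, and both vectors are admissible directions. Taylor's formula gives $|a_l-a_{2l}|\le CJ^32^Jl^{-1/2}$.

The sum of these errors over $l=N,2N,4N,\dots$ is $O(1)$. By the central limit theorem, $a_l$ tends to $\mathbb E\Psi((G(f)-G(1)Ff)_f)$. Removing the term $G(1)Ff$ costs $O(1)$. ∎

## IV. The Gaussian Problem

### A. Revealing the Frequencies

Let $M_0$ be a smooth periodic field of symmetric matrices. A *control* is a symmetric-matrix-valued function $\Phi(t,\xi,M,\theta)$, $t\in[0,1]$. It must be periodic in $\xi$, even in the unit vector $\theta$, smooth, and bounded with all its derivatives.

For an integer $K$, put $n_j=n^{j/K}$ and $\theta_k=k/|k|$. Split the frequencies into the bands $I_j=\{n_j\le|k|<n_{j+1}\}$, $0\le j<K$. Define

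$$M_{j+1}=M_j+\frac1s\sum_{k\in I_j}\frac{\gamma_k}{|k|^2}\Phi_ke_k,\qquad\Phi_k(\xi)=\Phi(j/K,\xi,M_j(\xi),\theta_k).$$

Also put $Y=M_K-M_0$ and $U=s^{-1}\sum_{1\le|k|<n}|k|^{-2}\gamma_ke_k$. All moments of $\|U\|_{L^2}$ are bounded, and for periodic $g\in H^2$,

$$W_n(g)/s=-\int U\Delta g.\tag{6}$$

**Lemma 5.** If $K\to\infty$ sufficiently slowly as $n\to\infty$, the following statements hold.

(a) Each moment of $M_j(\xi)$ is bounded uniformly in $n,j,\xi$. For each $\xi$, the process $M_{\lfloor Kt\rfloor}(\xi)$ converges in law to the driftless diffusion $X_t$ with $X_0=M_0(\xi)$ and covariance $\int\Phi\otimes\Phi\,d\theta$.

(b) If $\theta^T\Phi\theta\equiv1$, then

$$\mathbb E\sup_{\|g\|_{H^2(\Omega)}\le1}\Big|\frac{W_n(\sigma g)}s+\int\sigma\langle\nabla^2g,Y\rangle\Big|\to0.$$

(c) If $\Phi=-a\theta\theta^T$ for a scalar function $a$, write $\Phi_k=-a_k\theta_k\theta_k^T$ and put $h=s^{-1}\sum_k|k|^{-4}\gamma_ka_ke_k$. Then

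$$\mathbb E\int\big(|h|+|\nabla h|+|\nabla^2h-Y|\big)^8\to0,$$

$$\frac{\mathbb EW_n(\sigma h)}s\to\int\sigma(\xi)\int_0^1\mathbb E\int a(t,\xi,X_t,\theta)\,d\theta\,dt\,d\xi.$$

*Proof.* First fix $K$. The weights $w_k=L^{-4}|k|^{-4}/s^2$ sum to one. Let the coefficients $v_k$, $k\in I_j$, take values in a Hilbert space and depend only on earlier bands. Conditional Gaussianity and Minkowski's inequality give, for $p\ge2$,

$$\Big\|\frac1s\sum_{k\in I_j}\frac{\gamma_kv_k}{|k|^2}\Big\|_{L^p(\mathbb P)}^2\le C_p\sum_{k\in I_j}w_k\|v_k\|_{L^p(\mathbb P)}^2.\tag{7}$$

Induction on $j$, using (7), the chain rule and Hölder's inequality, shows that

$$\|\partial^\alpha M_j(\xi)\|_{L^p(\mathbb P)}+\|\partial^\alpha\Phi_k(\xi)\|_{L^p(\mathbb P)}\le C_{K,p,\alpha}\,n_j^{|\alpha|},\qquad k\in I_j.$$

Call coefficients *negligible* if $\|v_k\|_{L^p(\mathbb P)}\le C_Kn_j/|k|$. Since $\sum_{|k|\ge n_j}n_j^2|k|^{-6}\le C$, their sum in (7) has norm at most $C_K/s$.

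For (b), let $\mathcal T$ map a matrix field with Fourier coefficients $\hat S_l$ to the scalar field with coefficients $\theta_l^T\hat S_l\theta_l$, where $\theta_0=0$. We have $|\theta_{k+l}-\theta_k|\le2|l|/|k|$ and $1+|k|\le(1+|k+l|)(1+|l|)$. Together with $\theta_k^T\Phi_k\theta_k=1$, these give

$$\|\mathcal T(\Phi_ke_k)-e_k\|_{L^2}+\|\Phi_ke_k\|_{H^{-1}}\le C\|\Phi_k\|_{H^1}/|k|.$$

These coefficients are negligible, so $\mathbb E\|\mathcal TY-U\|_{L^2}+\mathbb E\|Y\|_{H^{-1}}\le C_K/s$. Moreover,

$$\int\langle\nabla^2(\sigma g),Y\rangle=\int\Delta(\sigma g)\,\mathcal TY,$$

and $\nabla^2(\sigma g)-\sigma\nabla^2g$ is bounded in $H^1$. By (6), the quantity in (b) is at most $C_K/s$.

For (c), the product rule shows that $h$, $\nabla h$ and $\nabla^2h-Y$ have negligible coefficients at every point. Terms from different bands are uncorrelated, so

$$\mathbb E[h(\xi)W_n(\xi)]/s=\sum_kw_k\,\mathbb Ea_k(\xi).\tag{8}$$

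Finally, comparison of lattice sums with integrals shows that $K\sum_{k\in I_j}w_k\delta_{\theta_k}$ converges weakly to $d\theta$ for fixed $K$. Let $K$ grow so slowly that this convergence is uniform in $j$ and $C_K/s\to0$. At a fixed $\xi$, step $j$ is conditionally centered Gaussian with covariance $\sum_{k\in I_j}w_k\Phi_k\otimes\Phi_k$. Then (T5) and Burkholder's inequality give (a), and bounded convergence in (8) completes (c). ∎

The controls below use two identities for $4\times4$ matrices $M\succ0$. Computing the volume of an ellipsoid in polar coordinates gives

$$\int(\theta^TM\theta)^{-2}d\theta=(\det M)^{-1/2}.\tag{9}$$

The first two derivatives of $(\det M)^r$ in a direction $\Phi$, divided by $(\det M)^r$, are

$$r\operatorname{tr}(M^{-1}\Phi),\qquad r^2\big(\operatorname{tr}M^{-1}\Phi\big)^2-r\operatorname{tr}\big[(M^{-1}\Phi)^2\big].\tag{10}$$

### B. The Upper Bound

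**Theorem 1.** Let $V\subset\mathbb R^4$ be compact and $\Lambda<\infty$. Let $\mathcal G$ consist of the convex $g$ with $\nabla^2g\preceq\Lambda I$, $|g(0)|+|\nabla g(0)|\le\Lambda$ and $\nabla g(\operatorname{supp}\sigma)\subseteq V$. Then

$$\limsup_{n\to\infty}\frac1s\,\mathbb E\sup_{g\in\mathcal G}W_n(\sigma g)\le\frac4{\sqrt3}|V|^{1/4}\|\sigma\|_{L^{4/3}}.$$

*Proof.* We first claim that every smooth periodic $M_0\succ0$ with $(\det M_0)^{1/2}>1/3$ satisfies

$$\mathbb E\sup_{g\in\mathcal G}\Big[\frac{W_n(\sigma g)}s-\int\sigma\langle\nabla^2g,M_0\rangle\Big]_+\to0.\tag{11}$$

Consider

$$\Phi^\circ(M,\theta)=\frac{4M\theta\theta^TM}{3(\theta^TM\theta)^2}-\frac M{3\,\theta^TM\theta}.$$

It satisfies $\theta^T\Phi^\circ\theta=1$. Also, $M^{-1/2}\Phi^\circ M^{-1/2}=(4vv^T-I)/(3\theta^TM\theta)$ for a unit vector $v$. By (9),

$$\operatorname{tr}(M^{-1}\Phi^\circ)=0,\qquad\int\operatorname{tr}\big[(M^{-1}\Phi^\circ)^2\big]d\theta=\tfrac43(\det M)^{-1/2}.\tag{12}$$

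Choose $\delta>0$ with $(\det M_0)^{1/2}\ge1/3+2\delta$. For large $R$, let $\chi\in[0,1]$ be a smooth cutoff with compact support in $\{M\succ0:(\det M)^{1/2}>\delta/2\}$. Require $\chi=1$ on the positive definite matrices with $(\det M)^{1/2}\ge\delta$ and $\operatorname{tr}M\le R$. Apply Lemma 5 with $\Phi=\chi\Phi^\circ+(1-\chi)I$.

As long as $\chi(X_t)=1$, Itô's formula with (10) and (12) gives the deterministic relation

$$(\det X_t)^{1/2}=(\det X_0)^{1/2}-t/3.$$

Thus $X_1\succ0$ unless the trace reaches $R$. The stopped trace is a nonnegative martingale, so this exception has probability at most $C/R$.

By (12), $\int|\Phi|^2d\theta\le C(1+|M|^2)$ with $C$ independent of $R$. Gronwall's inequality gives $\mathbb E|X_1|^2\le C$. The negative part of $X_1$ therefore satisfies $\mathbb E|(X_1)_-|\le CR^{-1/2}$.

For $g\in\mathcal G$ we have $-\langle\nabla^2g,M_K\rangle\le2\Lambda|(M_K)_-|$. By Lemma 5(a) and (b), the upper limit in (11) is at most $CR^{-1/2}$. Letting $R\to\infty$ proves the claim.

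Next fix $g\in\mathcal G$ and $\eta>0$, and put $H=\nabla^2g+\eta I$. Let $M_0$ be a periodic mollification of $(1+\eta)3^{-1/2}(\det H)^{1/4}H^{-1}$. It is admissible in (11) because $\det^{1/4}$ is concave. For small $\eta$ and fine mollification, $\int\sigma\langle\nabla^2g,M_0\rangle$ exceeds the left side of the following inequality by arbitrarily little:

$$\frac4{\sqrt3}\int\sigma(\det\nabla^2g)^{1/4}\le\frac4{\sqrt3}|V|^{1/4}\|\sigma\|_{L^{4/3}}.$$

The inequality follows from Hölder's inequality and (T4).

Integration by parts shows that the same $M_0$ works for all functions uniformly close to $g$ on $\Omega$. Since $\mathcal G$ is compact in that norm, finitely many fields $M_0$ suffice. Apply (11) to each of them. ∎

### C. The Lower Bound

**Theorem 2.** For every nonzero $\sigma$,

$$\sup_\Lambda\ \liminf_{n\to\infty}\frac1s\,\mathbb E\sup_{g\in\mathcal C_\Lambda}W_n(\sigma g)\ge\frac4{\sqrt3}|\mathbb B|^{1/4}\|\sigma\|_{L^{4/3}}.$$

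*Proof.* Fix $\eta\in(0,1)$.

*Step 1: The initial function.* By (T3), let $\nabla\psi$ carry the density proportional to $\sigma^{4/3}$ to the uniform distribution on $\mathbb B$. Then $\int\sigma(\det\nabla^2\psi)^{1/4}=|\mathbb B|^{1/4}\|\sigma\|_{L^{4/3}}$.

Mollify $\psi$, multiply it by a number slightly below one, and add a very small multiple of $|\xi|^2$. Mollified Hessians converge a.e. to the Alexandrov Hessian. Fatou's lemma therefore yields a smooth, strongly convex $f_0$ with bounded Hessian such that $\nabla f_0(\overline\Omega)\subset\operatorname{int}\mathbb B$ and

$$\int\sigma(\det\nabla^2f_0)^{1/4}\ge(1-\eta)|\mathbb B|^{1/4}\|\sigma\|_{L^{4/3}}.$$

*Step 2: The perturbation.* Let $\zeta\in C_c^\infty(\Omega)$ be a cutoff equal to one on $\operatorname{supp}\sigma$. Choose a smooth periodic $M_0$ equal to $\nabla^2f_0$ on $\operatorname{supp}\zeta$. For large $R$, these values lie in the interior of

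$$O_R=\{M\succ0:\det M\ge1/R,\ \operatorname{tr}M\le R\}.$$

Let $\chi\in[0,1]$ be a smooth cutoff equal to one on $O_R$, with compact support in the positive definite cone. Apply Lemma 5(c) with

$$a=\frac{\zeta(\xi)\chi(M)\alpha(t)}{(\det M)^{1/4}(\theta^TM^{-1}\theta)^2},\qquad\alpha(t)=\frac4{\sqrt{3(1+\eta-t)}}.$$

Where $\zeta\chi=1$, identity (9) gives

$$\int a\,d\theta=\alpha(\det M)^{1/4},\qquad\int a^2(\theta^TM^{-1}\theta)^2d\theta=\alpha^2.$$

Fix $\xi\in\operatorname{supp}\sigma$. By (10), until $X_t$ leaves $O_R$, the process $(\det X_t)^{1/4}$ coincides with the geometric Brownian motion

$$dZ_t=Z_t\big(\tfrac14\alpha\,d\mathsf B_t-\tfrac3{32}\alpha^2dt\big),\qquad Z_0=(\det\nabla^2f_0(\xi))^{1/4}.$$

Its mean is $Z_0\sqrt{(1+\eta-t)/(1+\eta)}$. Hence $\alpha(t)\mathbb EZ_t=4Z_0/\sqrt{3(1+\eta)}$ for all $t\le1$.

The law of $Z$ does not depend on $R$, and the stopped trace is a nonnegative martingale. The probability of leaving $O_R$ by time one thus tends to zero as $R\to\infty$, uniformly in $\xi$. Since $a\ge0$, we can fix $R$ so that

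$$\lim_{n\to\infty}\frac{\mathbb EW_n(\sigma h)}s\ge\frac{4(1-\eta)^2}{\sqrt{3(1+\eta)}}|\mathbb B|^{1/4}\|\sigma\|_{L^{4/3}}.\tag{13}$$

*Step 3: Restoring convexity.* Put $u=f_0+h$, and note that $h\in C_c^\infty(\Omega)$. Choose $\delta>0$ and $\Lambda$ so that all eigenvalues of $\nabla^2f_0$, and of the matrices in $\operatorname{supp}\chi$, lie in $[2\delta,\Lambda-2\delta]$.

Let $E\subseteq\Omega$ be the set where $\nabla^2u$ has an eigenvalue outside $[\delta,\Lambda-\delta]$. A diffusion started in $\operatorname{supp}\chi$ stays there, because its coefficients vanish outside. Lemma 5 therefore gives $\mathbb E|E|\to0$ and $\mathbb E\int_\Omega|\nabla^2u|^8\le C$. Consequently,

$$\mathbb E\int_E(1+|\nabla^2u|^4)\to0.\tag{14}$$

Let $v$ be either $u$ or $\frac\Lambda2|\xi|^2-u$, and let $v_0$ be the same expression with $h=0$. Let $S_v$ be the set of points of $\Omega$ whose tangent plane lies below $v$ on all of $\mathbb R^4$.

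For $p\in\nabla v_0(\Omega)$, the function $v-p^T\xi$ attains its minimum. It does so in $\Omega$, because $\nabla v=\nabla v_0$ outside $\Omega$ and $\nabla v_0$ is injective. The area formula gives

$$\int_{S_v}\det\nabla^2v\ge|\nabla v_0(\Omega)|=\int_\Omega\det\nabla^2v.$$

The equality holds because a compactly supported perturbation does not change the integral of a Jacobian. Thus $\int_{\Omega\setminus S_v}\det\nabla^2v\le0$, and

$$\delta^4\,|\Omega\setminus(S_v\cup E)|\le C\int_E(1+|\nabla^2u|^4).$$

Let $S$ be the intersection of the two sets $S_v$. By (14), $\mathbb E|\Omega\setminus S|\to0$. We work on the event $|S|\ge|\Omega|/2$, and the following limits are in probability.

For $\xi\in S$, let $P_\xi$ be the paraboloid with Hessian $\Lambda I$ tangent to $u$ at $\xi$. It lies above $u$. Define

$$\Gamma=\Big(\sup_{\xi\in S}P_\xi^*\Big)^*.$$

The supremum is $1/\Lambda$-strongly convex, so $0\preceq\nabla^2\Gamma\preceq\Lambda I$. Also $u^{**}\le\Gamma\le P_\xi$ for $\xi\in S$. Hence $\Gamma=u$ and $\nabla\Gamma=\nabla u$ on $S$, and their Hessians agree a.e. on $S$.

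The moment bound on $\nabla^2u$ now gives $\|\nabla^2(\Gamma-u)\|_{L^2(\Omega)}\to0$. Poincaré's inequality, for functions vanishing on half of $\Omega$, improves this to $\|\Gamma-u\|_{H^2(\Omega)}\to0$.

Since $h\to0$ in $H^1$, we have $\Gamma\to f_0$ in $H^1(\Omega)$. The Hessians are bounded, so the convergence holds in $C^1(\overline\Omega)$. With probability tending to one, $\nabla\Gamma(\Omega)\subseteq\mathbb B$. On this event, the function

$$g(\xi)=\sup_{p\in\mathbb B}\{p^T\xi-\Gamma^*(p)\}-\Gamma(0)$$

belongs to $\mathcal C_\Lambda$ and equals $\Gamma-\Gamma(0)$ on $\Omega$. Both $W_n(\sigma f_0)$ and $W_n(\sigma)$ are $O_P(1)$, so (6) gives

$$W_n(\sigma g)/s=W_n(\sigma h)/s+o_P(1).$$

The supremum over $\mathcal C_\Lambda$ is nonnegative. By (6) and Lemma 5, $W_n(\sigma h)/s$ is bounded in $L^2(\mathbb P)$, hence uniformly integrable. Therefore (13) also bounds the lower limit of the expected supremum. Let $\eta\to0$. ∎

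## V. The Smallest Radius

Let $\rho$ be the density of the absolutely continuous part of $F$, and define

$$\kappa(F)=\frac{|\mathbb B|^{1/4}}{\pi\sqrt6}\Big(\int_{\mathbb R^4}\rho^{2/3}\Big)^{3/4}.$$

**Theorem 3.** Under Assumption 2, $\kappa(F)$ is finite, and both $D_N^+/r_N$ and $D_N^-/r_N$ converge to $\kappa(F)$ in $L^2(\mathbb P)$. Moreover, for each $\eta>0$ there is $\Lambda$ such that

$$\mathbb P\big\{D_N^\pm(\mathcal C_\Lambda)\ge(\kappa(F)-\eta)r_N\big\}\to1.\tag{15}$$

*Proof.* Replacing one sample $\xi$ by $\xi'$ changes $D_N^\pm(\mathcal A)$ by at most $\|\xi-\xi'\|/N$. By the Efron–Stein inequality, its variance is $O(1/N)=o(r_N^2)$. It thus suffices to prove

$$\limsup_N\frac{\mathbb ED_N^\pm}{r_N}\le\kappa(F)\le\sup_\Lambda\liminf_N\frac{\mathbb ED_N^\pm(\mathcal C_\Lambda)}{r_N}.\tag{16}$$

*Step 1: Densities of the form $\sigma^2$.* Here we may take $G(f)=W(\sigma f)$. For $\mathcal A=\mathcal C_\Lambda$, conditioning on $W_n$ gives

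$$\mathbb E\max_{\mathcal N_J}W(\sigma f)\ge\mathbb E\max_{\mathcal N_J}W_n(\sigma f)\ge\mathbb E\sup_{\mathcal C_\Lambda}W_n(\sigma g)-2^{-J}\mathbb E\|W_n\|_{L^2}.$$

The last term is $O(2^{-J}n^2)=O(1)$. Lemma 4, Theorem 2 and (5) prove the right inequality in (16).

For the left inequality, take $\mathcal A=\mathcal C$ and a small $\lambda>0$. Put $u_f=\frac12|\cdot|^2+\lambda f$. Then $u_f^*=\frac12|\cdot|^2-\lambda f^\lambda$, where $f^\lambda$ is the Moreau envelope. This envelope is convex, has gradients in $\mathbb B$, and satisfies $\nabla^2f^\lambda\preceq I/\lambda$ and $|f^\lambda(0)|\le C\lambda$.

The map $\nabla u_f^*$ is onto and 1-Lipschitz, so taking preimages does not decrease volume. It moves points by at most $C\lambda$. Put $\sigma_\lambda=\sigma+C'\lambda\zeta$, where $\zeta$ is a fixed cutoff equal to one near $\operatorname{supp}\sigma$. For a suitable $C'$, we have $\sigma_\lambda\ge\sigma\circ\nabla u_f^*$ for all $f\in\mathcal C$. Lemma 2 then gives

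$$\|f-f'\|_{L^2(F)}\le\|\sigma_\lambda(f^\lambda-f'^\lambda)\|_{L^2}.$$

By (T2), (2) and Theorem 1 with $V=\mathbb B$,

$$\mathbb E\max_{\mathcal N_J}G(f)\le\frac{4s}{\sqrt3}|\mathbb B|^{1/4}\|\sigma_\lambda\|_{L^{4/3}}+o(s).$$

Apply Lemma 4 and (5), and let $\lambda\to0$.

*Step 2: Distributions on a compact null set $Z$.* Use the functions $g_f$ of Section III-A with $\mu=F$. Choose $\Omega$ so large that its interior contains, for every $f$, the preimage under $\nabla g_f$ of the closed 3-neighborhood of $Z$.

Fix $\delta\in(0,1)$. By the Arzelà–Ascoli theorem, $\mathcal C$ splits into finitely many classes. Each class has a representative $f_0$ with $|\nabla g_f-\nabla g_{f_0}|\le\delta$ on $\Omega$ for all its members $f$.

For one class, choose $0\le\sigma\le1$ equal to one where $\operatorname{dist}(\nabla g_{f_0},Z)\le\delta$, and supported where this distance is below $2\delta$. Then (3) holds within the class. Also, $\nabla g_f(\operatorname{supp}\sigma)$ lies in the closed $3\delta$-neighborhood $V$ of $Z$.

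By (T2), (2) and Theorem 1, the expected maximum of $G$ over the elements of $\mathcal N_J$ in this class is at most $C|V|^{1/4}s+o(s)$, with $C$ independent of $\delta$. These maxima have bounded variances, so combining the finitely many classes adds $O(1)$. Since $|V|\to0$ as $\delta\to0$, Lemma 4 gives $\mathbb ED_N^\pm=o(r_N)$.

*Step 3: General distributions.* Let $F=\omega F^1+(1-\omega)F^2$ with $0<\omega<1$, where $F^1$ is as in Step 1 and $F^2$ is as in Step 2. If $N_1$ and $N_2$ samples come from the two components, then

$$N(F_N-F)=N_1(F^1_{N_1}-F^1)+N_2(F^2_{N_2}-F^2)+(N_1-\omega N)(F^1-F^2).$$

The expected uniform norms of the last two terms over $\mathcal C$ are $o(Nr_N)$. Also, $N_1/N$ concentrates at $\omega$, and $\kappa(F)=\sqrt\omega\,\kappa(F^1)$. Conditioning on $N_1$ proves (16) for these mixtures.

Such mixtures are $d_q$-dense. Indeed, one approximates $\sqrt\rho$ in weighted $L^2$ and restricts the singular part to a compact null set. Hölder's inequality gives

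$$\int|\rho-\rho'|^{2/3}\le d_q(F,F')^{2/3}\Big(\int(1+|\xi|)^{-2q}d\xi\Big)^{1/3},$$

and the last integral is finite because $q>2$. Thus $\kappa$ is finite and $d_q$-continuous. Lemma 3 extends (16) to every $F$ satisfying Assumption 2. ∎

By Lemma 1, for every $\eta>0$ the radius $(\kappa(F)+\eta)r_N$ certifies both types with probability tending to one. Table I lists the coefficient for three common norms.

**Table I.** The coefficient of $(\int\rho^{2/3})^{3/4}r_N$.

| Transport norm | $l_1$ | $l_2$ | $l_\infty$ |
|---|---|---|---|
| Volume of $\mathbb B$ | $16$ | $\pi^2/2$ | $2/3$ |
| Coefficient | $0.2599$ | $0.1937$ | $0.1174$ |

If $F$ is only known to lie in a bounded set of volume $v$, Hölder's inequality gives $\kappa(F)\le(|\mathbb B|v)^{1/4}/(\pi\sqrt6)$. Equality holds for the uniform distribution.

**Example 1.** For a Gaussian with covariance $\Sigma\succ0$ and the Euclidean norm, integration gives $\kappa=3\cdot2^{-7/4}(\det\Sigma)^{1/8}$. The crude oil experiment in [1] has $\Sigma=\operatorname{Diag}(9,12,0.21,0.16)$, so $\kappa\approx1.048$. Linear functions alone give $D_N^\pm$ a lower bound with root mean square $\sqrt{\operatorname{tr}\Sigma/N}\approx4.6/\sqrt N$. For this distribution, the leading term therefore dominates only at very large $N$.

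## VI. Programs That Attain the Threshold

The counterexample in Lemma 1 is chosen after seeing the samples. The next result shows that the threshold is the same when the program is fixed in advance and only its optimal value is examined.

**Theorem 4.** Let Assumption 2 hold with $\kappa=\kappa(F)>0$, and fix $\eta\in(0,1)$. For each $N$ and each type, there is a program satisfying Assumption 1 with the following properties.

1. It depends only on $F$, $\eta$, $N$ and the norm.
2. It has $O(N^3)$ first-stage variables, $O(N^3)$ recourse constraints and at most five sign-free recourse variables. The set $\mathcal X$ is a polytope with $O(N^6)$ inequalities.
3. With probability tending to one, every radius $\epsilon\le(1-\eta)\kappa r_N$ satisfies

$$\min_{x\in\mathcal X}\{c^Tx+\beta_\epsilon(x)\}\le\min_{x\in\mathcal X}\{c^Tx+FQ(x,\cdot)\}-\tfrac12\eta\kappa r_N.$$

*Proof.* By (15), choose $\Lambda$ so that $D_N^\pm(\mathcal C_\Lambda)\ge(1-\eta/8)\kappa r_N$ with probability tending to one. Choose a polytope $P$ with $\mathbb B\subseteq P\subseteq(1+\eta/8)\mathbb B$. Let $T$ consist of the corners of the cells of the grid $N^{-1/4}\mathbb Z^4$ that meet $\{|\xi|\le\sqrt N\}$. It has $O(N^3)$ points.

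The first-stage decision is $x=(v_t,p_t)_{t\in T}$. Put $\ell_t(x,\xi)=v_t+p_t^T(\xi-t)$, and define $\mathcal X$ by

$$v_0=0,\qquad p_t\in P,\qquad0\le v_{t'}-\ell_t(x,t')\le\tfrac\Lambda2|t'-t|^2\quad(t,t'\in T).$$

Consider the two functions

$$Q_1(x,\xi)=\min\{y:\ y\ge\ell_t(x,\xi)\ \ \forall t\in T\},$$

$$Q_2(x,\xi)=\max\{y^T\xi+y_0:\ y\in P,\ y^Tt+y_0\le v_t\ \ \forall t\in T\}.$$

Then $Q_1$ has constraint type and $-Q_2$ has objective type. For $x\in\mathcal X$, each $Q_j(x,\cdot)$ is finite, convex and $(1+\eta/8)$-Lipschitz. It dominates every $\ell_t$ and equals $v_t$ at each $t\in T$.

Let $t(\xi)$ be a corner of the cell containing $\xi$ if $|\xi|\le\sqrt N$, and let $t(\xi)=0$ otherwise. Convexity on each cell, and the Lipschitz bound outside the ball, give

$$0\le Q_j(x,\xi)-\ell_{t(\xi)}(x,\xi)\le e(\xi):=2\Lambda N^{-1/2}+C|\xi|\mathbf 1_{\{|\xi|>\sqrt N\}}.\tag{17}$$

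The second moment is finite, so $Fe=O(N^{-1/2})$ and $F_Ne=O_P(N^{-1/2})$.

Define the linear function $\bar c^Tx=\int\ell_{t(\xi)}(x,\xi)\,dF$. The two programs are $(c,Q)=(-\bar c,Q_1)$ and $(c,Q)=(\bar c,-Q_2)$. By (17), every decision in either program has true cost within $Fe$ of zero.

For $f\in\mathcal C_\Lambda$, the decision $x_f=(f(t),\nabla f(t))_{t\in T}$ is feasible. At this decision, (17) also holds with $f$ in place of $Q_j$. Apply (1) at $x_f$ and minimize over $f$. With the sign of the corresponding type, the DR optimal value is at most

$$-D_N^\pm(\mathcal C_\Lambda)+(1+\eta/8)\epsilon+Fe+F_Ne\le-\tfrac34\eta\kappa r_N+O_P(N^{-1/2}),$$

with probability tending to one. Since $N^{-1/2}=o(r_N)$, the claim follows. ∎

## VII. Conclusion

For four-dimensional uncertainty only in the objective or only in the constraints, the radius of order $N^{-1/4}$ used in [1] can be reduced to $(\kappa(F)+o(1))\sqrt{\log N/N}$ under Assumptions 1 and 2. When $\kappa(F)>0$, no smaller leading constant is valid, even for programs of polynomial size fixed before sampling. The singular part of the distribution does not affect the constant. The next term of the expansion remains undetermined.
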